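# Sharp Sure Screening Bounds for Group Feature Screening Based on Information Gain Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Deng, and Yu showed that group screening by the information gain ratio (GIGR-SIS) retains all active groups when the contingency tables are balanced and $\alpha+2\tau+4\varepsilon+4\kappa<1$. Here the log-dimension is $O(n^\alpha)$, the minimal signal has order $n^{-\tau}$, and there are $O(n^\varepsilon)$ classes and $O(n^\kappa)$ cells per group. For categorical covariates under the same balance condition, we prove that $\alpha+\tau<1$ suffices, for any numbers of classes and cells.

We then replace balance by a fixed positive lower bound on the group entropies and take $0<\tau<1$. In this class we find the exact worst-case exponent of the miss probability. With the original threshold, sure screening breaks down at $\tau+\min(\varepsilon,\kappa)=2$. Suppose further that inactive groups may carry a fixed positive fraction of the minimal signal, and that polynomially many groups are active or retained. If $\tau+\varepsilon+\kappa<1$, GIGR-SIS attains the largest log-dimension possible for any procedure, including the leading constant. If $\tau+\varepsilon+\kappa>1$, no procedure has the sure screening property uniformly in ultrahigh dimensions. For continuous covariates sliced at order $n^\nu$ sample quantiles, GIGR-SIS has a further transition at $\tau+\nu=1/2$.

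## 1. Introduction

When predictors far outnumber observations, a screening step is needed before a model can be fitted. Fan and Lv [1] formulated its basic requirement, the sure screening property: with probability tending to one, no active predictor is discarded.

For classification, Huang et al. [2] screened by Pearson's chi-square statistic, and Cui et al. [3] by conditional distribution functions. Ni and Fang [4] used information gain, which He and Deng [5] extended to grouped covariates. Wang, Deng, and Yu [6] divided the gain by the entropy of the group and called the method GIGR-SIS. For $p$ categorical covariates with balanced tables, their main theorem bounds the probability of losing an active group by

$$O\big(p\exp\{-\beta n^{1-2\tau-4\varepsilon-4\kappa}+(\varepsilon+\kappa)\log n\}\big),\qquad \beta>0. \tag{1}$$

More recently, Zhang [7] studied screening by categorical distance correlation with boundedly many categories.

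Stronger tools are available outside the screening literature. The concentration bound of Antos and Kontoyiannis [8] and the bias bound of Paninski [9] together give the range $\alpha<1-2\tau$ when $\tau+\varepsilon+\kappa<1$. Bhattacharyya et al. [10] showed that the empirical mutual information of a $k\times k$ table separates independence from information $\delta$ with $k^2/\delta$ observations, up to logarithms. Seyfried et al. [11] found the optimal sample size for this problem at constant confidence, up to logarithms, and Svetlichnyy [12] removed the logarithms for Hellinger separation. Diakonikolas et al. [13] treated every confidence level under total variation separation. These testing results concern exact independence and leave the constants unspecified. In screening, however, an inactive group usually inherits some dependence on the response from the active groups.

In this paper we leave the procedure of [6] unchanged and determine its limits. For balanced tables we raise the exponent in (1) to $n^{1-\tau}$ and remove all restrictions on table size. For unbalanced tables with entropy bounded below and $0<\tau<1$, we find the exact worst-case miss exponent. In the same class, with weakly dependent inactive groups, we prove matching lower bounds for all procedures. One of them uses moment matching, a method developed for entropy estimation [14–16] and tolerant testing [17]. We also treat sample quantile slicing without density conditions.

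Section 2 presents the procedure and the theorems. Section 3 evaluates the resulting ranges, and Section 4 concludes. The proofs are collected in the Appendix.

## 2. Theory and Method

### 2.1. Information Entropy and Information Gain Ratio

Let $Y$ be a categorical response, and let $X$ record the cell, that is, the combination of categories, of one covariate group. Write $p_{xy}$ for the joint probabilities, $p_x$ and $\pi_y$ for the marginals, and $q_{xy}=p_x\pi_y$. Rows and columns of probability zero are omitted. Put

$$\iota=\log\frac{p_{XY}}{q_{XY}},\qquad I=E\iota,\qquad H=E\log\frac1{p_X}.$$

The information gain is $I$ and the information gain ratio is $I/H$. Given $n$ independent observations, $\hat I$ and $\hat H$ denote the plug-in estimates and $E_n$ denotes the sample mean.

Our analysis rests on two inequalities in which the table size does not appear.

**Proposition 1.** *For each $\eta\in(0,1)$ there are $C_\eta,\beta_\eta>0$ such that, for every finite table and every $n\ge2$,*

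$$P\{\hat I<E_n\min(\iota,\log n)-\eta I\}\le C_\eta\exp(-\beta_\eta nI).$$

The proof uses the variational bound of Nguyen et al. [18] on cells with a moderate likelihood ratio, and a counting argument on the others. The cap $\log n$ is related to the limit on certifiable information found by McAllester and Stratos [19].

**Proposition 2.** *Let $\ell\ge2$, $T=\min(\iota,\ell)$, $I_\ell=ET$, and $A_\ell=E(T-1+e^{-T})$. Then*

$$(\ell-1)P(\iota>\ell)\le A_\ell\le\min(I,\ I_\ell+e^{-\ell}I), \tag{2}$$

*and for every $t>-\ell$,*

$$Ee^{tT/\ell}\le1+\frac{tI_\ell}{\ell}+\frac{(e^t-1-t)A_\ell}{\ell-1}. \tag{3}$$

This is a Bennett-type bound. It is obtained by functional domination, as used for $f$-divergences by Sason and Verdú [20].

### 2.2. Grouped Feature Screening Procedure

The $p$ covariates form groups $X_1,\dots,X_G$. The active set $D$ consists of the groups on which the conditional law of $Y$, given all covariates, depends. Let $e_g=I_g/H_g$ and $\hat e_g=\hat I_g/\hat H_g$, with $0/0=0$. For a constant $c>0$, GIGR-SIS [6] selects

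$$\hat D=\{g:\hat e_g\ge cn^{-\tau}\}.$$

Its ranking version keeps the $d$ groups with the largest $\hat e_g$, typically with $d=[n/\log n]$.

A continuous covariate cut at fixed points counts as categorical. Under *quantile slicing* into $k$ slices, $e_g$ and $H_g$ are defined with the population quantiles of orders $j/k$. The estimate $\hat e_g$ then uses the order statistics of ranks $\lceil nj/k\rceil$.

### 2.3. Group Feature Screening Property

The model may change with $n$, but the constants below do not. Each result uses only some of the following conditions.

**(C1)** Group $g$ has $J_g\ge2$ cells, each with probability in $[c_1/J_g,c_2/J_g]$, where $c_1,c_2>0$. There are $R$ classes, and all $P(Y=y)$ and $P(Y=y\mid X_g=x)$ lie in $[c_1/R,c_2/R]$.

**(C2)** $\min_{g\in D}e_g\ge an^{-\tau}$, where $a>c$ and $0\le\tau<1$.

**(C3)** There are at most $R$ classes and at most $J$ cells per group, where $R\asymp n^\varepsilon$, $J\asymp n^\kappa$, and $\varepsilon,\kappa\ge0$.

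**(C4)** $H_g\ge h$ for all $g$, where $h>0$.

**(C5)** $\max_{g\notin D}e_g\le bn^{-\tau}$, where $0<b<a$.

**(C6)** Covariates sliced at quantiles have continuous distribution functions. Each group has at most $K\asymp n^\nu$ such cut points in total.

Condition (C1) is the balance condition of [6], where (C2) is assumed with $a=2c$ and $\tau<1/2$. Condition (C1) implies (C4) with $h=c_1/2$, because no cell has probability above $1-c_1/2$. Some entropy bound is necessary: if $X=Y$ is Bernoulli$(n^{-2})$, the ratio is one, yet the sample is constant with probability tending to one.

Let $k_0=\lfloor e^h\rfloor+1$. Since (C3) only sets upper bounds, we take $R\ge2$ and $J\ge2k_0$ there. Define

$$z=\tau+\min(\varepsilon,\kappa),\qquad r_n=\frac{hn^{1-\tau}}{\log n},\qquad \Psi(x,y)=x\log\frac xy-x+y.$$

The positive constants $C,\beta$ and the $o(1)$ terms depend only on the constants and sequences in the assumptions.

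**Theorem 1.** *Let the covariates be categorical, and assume (C2).*

*(i) Under (C1), for any numbers of cells and classes,*

$$P(D\subseteq\hat D)\ge1-C|D|\exp(-\beta n^{1-\tau}).$$

*(ii) Under (C3) and (C4), if $\tau>0$ and $z<a/c$, then*

$$P(D\subseteq\hat D)\ge1-|D|\exp\{-(B-o(1))r_n\},\qquad B=\frac{\Psi(c\max(1,z),\,a)}{z}.$$

*(iii) Let $\tau>0$. For any prescribed $|D|\ge1$, there are models satisfying (C2)–(C4) with the following properties. If $z<a/c$, each active group is missed with probability $\exp\{-(B+o(1))r_n\}$, and $P(D\subseteq\hat D)\to0$ when $\liminf r_n^{-1}\log|D|>B$. If $z>a/c$, each active group is missed with probability tending to one.*

Since $|D|\le p$, parts (i) and (ii) give sure screening whenever $\log p=O(n^\alpha)$ with $\alpha<1-\tau$.

**Theorem 2.** *Let the continuous covariates be sliced at quantiles, and assume (C2) and (C6).*

*(i) Let $\tau+\nu<1/2$. Assume either (C1), or (C3) and (C4) with $\tau>0$ and $z<a/c$. Then for large $n$,*

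$$P(D\subseteq\hat D)\ge1-|D|\exp\{-\beta n^{1-2\tau-2\nu}/\log^2n\}.$$

*(ii) Let $\tau>0$, $K\ge k_0+5$, and $J\ge2K+2$. There are models satisfying (C2)–(C4) and (C6), with a binary response and one active group, for which the following holds. If $\tau+\nu<1/2$, the miss probability is at least $\exp\{-Cn^{1-2\tau-2\nu}\log^2n\}$ for large $n$. If $\tau+\nu>1/2$, it tends to one.*

One can always take $\nu\le\kappa$. The corresponding exponent in [6] is $n^{1-2\tau-4\varepsilon-4\kappa-2\rho}$, for densities bounded below by a multiple of $n^{-\rho}$. Part (i) improves it unless $\varepsilon=\kappa=\rho=0$. In that case it gives the same range of $\alpha$, with a factor $\log^2n$ lost in the exponent.

Retaining the active groups is useful only if most other groups are discarded. The next theorem determines when both can be done.

**Theorem 3.** *Let the covariates be categorical, and consider models satisfying (C2)–(C5) with $\tau>0$.*

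*(i) Let $\tau+\varepsilon+\kappa<1$. For $c\in(b,a)$ and $g\notin D$,*

$$P(g\in\hat D)\le\exp\{-(\Psi(c,b)/z-o(1))r_n\}. \tag{4}$$

*If $\log|D|=o(r_n)$ and $\limsup r_n^{-1}\log G<\Psi(a,b)/z$, then for large $n$,*

$$P\Big(\min_{g\in D}\hat e_g>\max_{g\notin D}\hat e_g\Big)\ge1-e^{-\beta r_n}.$$

*On this event the top $d$ groups contain $D$ for every $d\ge|D|$.*

*(ii) Suppose $\liminf r_n^{-1}\log(G/d)>\Psi(a,b)/z$. For every procedure, possibly randomized, that returns at most $d$ groups, there are models with $|D|=2$ under which the probability of retaining $D$ tends to zero.*

*(iii) Suppose $\tau+\varepsilon+\kappa>1$ and $d+\log n=o(G)$. Then the conclusion of (ii) holds with $|D|\le1+\log_2R$ in place of $|D|=2$, however large the fixed ratio $a/b$ is.*

Thus, when $\tau+\varepsilon+\kappa<1$ and $\max(2,|D|)\le d\le n^{O(1)}$, the largest dimension that any procedure can handle uniformly over this class is given by

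$$\log G\sim\frac{h\{a\log(a/b)-a+b\}}{\tau+\min(\varepsilon,\kappa)}\cdot\frac{n^{1-\tau}}{\log n}. \tag{5}$$

The ranking version of GIGR-SIS attains (5) without knowing any parameter in it.

## 3. Numerical Comparison

Table 1 evaluates the bounds at four parameter values. The entries come from the formulas, and no simulation is involved.

*Table 1: Supremum of the exponents $\alpha$ covered, for categorical covariates.*

| $(\tau,\varepsilon,\kappa)$ | Bound (1) | Ranking via [8, 9] | Theorem 3 |
|---|---|---|---|
| (0.1, 0.05, 0.05) | 0.4 | 0.8 | 0.9, optimal |
| (0.3, 0.1, 0.3) | none | 0.4 | 0.7, optimal |
| (0.6, 0.1, 0.2) | none | none | 0.4, optimal |
| (0.3, 0.3, 0.6) | none | none | impossible |

In the last row the active groups still pass the threshold, by Theorem 1, but no procedure can also guarantee a small model.

For the original choice $a=2c$, the constant in Theorem 1 is $B=c(1-\log2)/z$ when $z\le1$. When $1\le z<2$ it is $B=c\{2/z-1-\log(2/z)\}$, which decreases to zero as $z\to2$.

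## 4. Conclusions

For balanced categorical tables, the sure screening property of GIGR-SIS needs no condition on table size. Under (C2)–(C5), with $\tau>0$, $\tau+\varepsilon+\kappa<1$, and polynomial model size, the method is optimal down to the constant in (5). Slicing at sample quantiles has a real cost when $\tau+\nu>1/2$.

Our lower bounds use unbalanced tables, so we do not claim optimality within (C1). Those of Theorem 3 also need $b>0$. For exactly independent inactive groups, the tests of [11–13] can handle larger tables. We have not settled the boundary cases $z=a/c$, $\tau+\nu=1/2$, and $\tau+\varepsilon+\kappa=1$.

## Appendix

Write KL for relative entropy, $\hat p$ for the empirical table, and $\hat q$ for the product of its marginals. We use the following standard facts [21]:

$$\hat H=E_n\log(1/p_X)-\mathrm{KL}(\hat p_X\|p_X),\qquad \hat I\le E_n\iota+\mathrm{KL}(\hat p\|p), \tag{A.1}$$

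$$P\{\mathrm{KL}(\hat p\|p)\ge y\}\le(n+1)^{JR}e^{-ny}, \tag{A.2}$$

$$I\le\sum_xp_x\,\mathrm{KL}(P_{Y|X=x}\|Q)\quad\text{for every law }Q. \tag{A.3}$$

Inequality (A.3) also holds with $X$ and $Y$ exchanged. For $N$ draws from a law $\mu$ on $k$ symbols, $E\{N\,\mathrm{KL}(\hat\mu\|\mu)\}\le k-1$, since $\mathrm{KL}\le\chi^2$. Finally, with $u=p_{xy}/q_{xy}$,

$$I=\sum_{x,y}q_{xy}\varphi(u),\qquad\varphi(u)=u\log u-u+1\ge(\sqrt u-1)^2. \tag{A.4}$$

**Proof of Proposition 1.** Let $\log M=1+60/\eta$, let $S$ be the set of cells with $u>M$, and let $\sigma$ be its probability. By (A.4), $\sigma\le I/(\log M-1)=\eta I/60$. We may assume $nI\ge4M/\eta$, since otherwise the claim holds with a large $C_\eta$.

Write $\hat I=\sum\{\hat p\log(\hat p/\hat q)-\hat p+\hat q\}$, summed over the cells of the table.

*Cells outside $S$.* Each summand is at least $\hat p\log u-\hat q(u-1)$. This includes $u=0$, where $\hat p=0$ almost surely. Put $f=(u-1)1_{S^c}$, and let $U_n$ be the average of $f(X_j,Y_l)$ over distinct observations $j\ne l$. Then

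$$\sum\hat qf\le M/n+\max(U_n,0).$$

For $j\ne l$, the variable $f(X_j,Y_l)$ is at most $M$ and has mean $-\sum_S(p-q)\le0$. By (A.4), its second moment is at most $4MI$. Hence $Ee^{sf}\le\exp(4Ms^2I)$ for $0<s\le1/M$.

Following Hoeffding [22], write $U_n$ as an average, over permutations, of means of $\lfloor n/2\rfloor$ independent copies of this variable. Jensen's and Markov's inequalities with $s=\eta/(32M)$ give

$$P(U_n\ge\eta I/4)\le\exp\{-\lfloor n/2\rfloor\eta^2I/(256M)\}.$$

Off this event, the cells outside $S$ contribute at least $E_n(\iota1_{S^c})-\eta I/2$.

*Cells in $S$.* Let $N_{xy},N_x,N_y$ be the cell, row, and column counts, and let $\lambda_{xy},\lambda_x,\lambda_y$ be their means. With $\bar\lambda=\max(1,\lambda)$,

$$\frac{n\bar\lambda_{xy}}{\bar\lambda_x\bar\lambda_y}\ge\min(u,n).$$

Indeed, the left side is at least $u$ if $\lambda_x,\lambda_y\ge1$, and it equals $n$ if both are below one. If $\lambda_x<1\le\lambda_y$, it equals $1/\pi_y\ge u$. The remaining case is symmetric.

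Put $w_x=\max\{1,N_x/(8\bar\lambda_x)\}$, so that $N_x\le8\bar\lambda_xw_x$. Let $N_x^S$ count the observations of row $x$ that lie in $S$, and put $N^S=\sum_xN_x^S$. Define $W_1=\sum_xN_x^S\log w_x$, and define $W_2$ in the same way for columns.

An occupied cell satisfies $N_{xy}\log(\bar\lambda_{xy}/N_{xy})\le\lambda_{xy}$. Since $1+\log64<6$, the contribution of $S$ to $n\hat I$ is at least

$$\sum_SN_{xy}\Big(\log\frac{nN_{xy}}{N_xN_y}-1\Big)\ge\sum_SN_{xy}\log\min(u,n)-n\sigma-6N^S-W_1-W_2. \tag{A.5}$$

The bound $P(N_x=k)\le(e\lambda_x/k)^k$ gives

$$E(w_x^{N_x}-1)\le\sum_{k>8\bar\lambda_x}(e/8)^k(\lambda_x/\bar\lambda_x)^k\le\lambda_x.$$

By convexity, $w^j\le1+(j/k)(w^k-1)$ for $0\le j\le k$. Conditioning on $N_x$ therefore yields

$$Ew_x^{N_x^S}\le1+\lambda_xP(S\mid X=x).$$

Multinomial counts are negatively associated [23]. Thus, for nonnegative nondecreasing functions of disjoint sets of counts, the mean of the product is at most the product of the means. It follows that $Ee^{W_1}\le e^{n\sigma}$, and likewise for $W_2$. Also $Ee^{N^S}\le e^{2n\sigma}$.

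With probability at least $1-3e^{-y}$, the terms subtracted in (A.5) therefore total at most $15n\sigma+8y$. For $y=\eta nI/32$ this is at most $\eta nI/2$. Adding the two contributions proves the claim. ∎

**Proof of Proposition 2.** The function $\psi(x)=x-1+e^{-x}$ is nonnegative and increases on $[0,\infty)$. Since $Ee^{-\iota}\le1$, we have $A_\ell\le E\psi(\iota)\le I$. Since $\psi(\ell)\ge\ell-1$, we have $(\ell-1)P(\iota>\ell)\le A_\ell$. Finally, $Ee^{-T}\le1+e^{-\ell}P(\iota>\ell)\le1+e^{-\ell}I$. This proves (2).

For $t\ne0$, put $s=t/\ell>-1$, $A=(e^t-1-t)/\psi(\ell)$, and

$$F(x)=A\psi(x)-(e^{sx}-1-sx).$$

Then $F(0)=F'(0)=F(\ell)=0$. The second derivative $F''(x)=e^{-x}(A-s^2e^{(1+s)x})$ changes sign once, from positive to negative, at a point $x_0$. The three equalities force $0<x_0<\ell$. Hence $F\ge0$ on $(-\infty,x_0]$ by convexity, and on $[x_0,\ell]$ by concavity. The inequality $EF(T)\ge0$ gives (3). ∎

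**Lemma A.1.** *Consider a sequence of tables with at most $J$ rows and $R$ columns. Let $m=\min(J,R)$ and $\Lambda\to\infty$.*

*(a) If $0<b<c$ are fixed, $I\le b\gamma$, and $me^{-\Lambda}=o(\gamma)$, then*

$$P(E_n\iota\ge c\gamma)\le\exp\{-(\Psi(c,b)-o(1))n\gamma/\Lambda\}.$$

*(b) Suppose $me^{-\Lambda}=o(I)$, $\ell\le\Lambda$, and $\Lambda/\ell\to\zeta<\infty$. For fixed $0<\xi<1/\zeta$,*

$$P\{E_n\min(\iota,\ell)\le\xi I\}\le\exp\{-(\Psi(\xi\zeta,1)-o(1))nI/\Lambda\}.$$

**Proof of Lemma A.1.** Since $\iota\le\min\{\log(1/p_X),\log(1/\pi_Y)\}$, we have $P(\iota>y)\le me^{-y}$.

(a) Put $t=\log(c/b)$ and $s=t/\Lambda$. Then

$$Ee^{s\iota}-Ee^{s\min(\iota,\Lambda)}\le\int_\Lambda^\infty se^{sy}me^{-y}\,dy=o(\gamma/\Lambda).$$

Proposition 2 with $\ell=\Lambda$ now gives $Ee^{s\iota}\le1+(c-b+o(1))\gamma/\Lambda$. Apply Markov's inequality to $\exp(nsE_n\iota)$.

(b) By (2),

$$I-I_\ell=\int_\ell^\infty P(\iota>y)\,dy\le\frac{\Lambda-\ell}{\ell-1}(I_\ell+e^{-\ell}I)+me^{-\Lambda}.$$

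Hence $I_\ell/\ell\ge(1-o(1))I/\Lambda$ and $A_\ell\le(1+o(1))I_\ell$. With $t=\log(\xi\zeta)<0$, inequality (3) gives

$$Ee^{tT/\ell}\le1-(1-\xi\zeta-o(1))I/\Lambda.$$

Apply Markov's inequality to $\exp(ntE_nT/\ell)$. ∎

Taking $Y=X$, $\gamma=H$, and $\ell=\Lambda=(\kappa+1)\log n$ in this lemma, we obtain under (C3) and (C4), for fixed $\eta\in(0,1)$ and large $n$,

$$P\{|E_n\log(1/p_X)-H|\ge\eta H\}\le2\exp(-\beta_\eta n/\log n). \tag{A.6}$$

**Proof of Theorem 1.** Fix $g\in D$, so that $I\ge ahn^{-\tau}$. Choose $\xi\in(c/a,1)$, and then $\eta>0$ with $(\xi-\eta)/(1+\eta)>c/a$. The group is retained whenever

$$\hat I\ge(\xi-\eta)I\quad\text{and}\quad\hat H\le(1+\eta)H. \tag{A.7}$$

(i) Put $\ell=\max\{2,\log(c_2/c_1)\}$. Then $\iota\le\ell\le\log n$ for large $n$. For $-1<t<0$, Proposition 2 gives $Ee^{t\iota/\ell}\le1+(t+t^2)I/\ell$. Taking $t=-(1-\xi)/2$, we get

$$P(E_n\iota\le\xi I)\le\exp\{-(1-\xi)^2nI/(4\ell)\}.$$

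By this and Proposition 1, the first inequality of (A.7) fails with probability at most $C\exp(-\beta n^{1-\tau})$. The variable $\log(1/p_X)$ lies in an interval of length at most $\ell$. By (A.1) and Hoeffding's inequality, the second inequality fails with probability at most $e^{-\beta n}$. Sum over $D$.

(ii) Put

$$\Lambda=z\log n+\sqrt{\log n},\qquad\ell=\min(\Lambda,\log n). \tag{A.8}$$

Then $me^{-\Lambda}=o(n^{-\tau})$ and $\Lambda/\ell\to\zeta=\max(1,z)$. Since $z<a/c$, we may choose $\xi<1/\zeta$. By Proposition 1, (A.1), (A.6), and Lemma A.1(b), the probability that (A.7) fails is at most

$$Ce^{-\beta n^{1-\tau}}+2e^{-\beta n/\log n}+\exp\{-(a\Psi(\xi\zeta,1)/z-o(1))r_n\}.$$

The first two exponents are of larger order than $r_n$, because $\tau>0$. As $\xi\downarrow c/a$, the constant $a\Psi(\xi\zeta,1)/z$ tends to $B$. Sum over $D$.

(iii) Fix a law $\mu$ with entropy $h$ and full support on $k_0$ *background* labels. Let $Y$ have one common class and $k=\lfloor m/2\rfloor$ equally likely rare classes, of total probability $w=hn^{-\tau}/\sqrt{\log n}$.

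The *revealing channel of level $x$* generates $X$ as follows. If $Y$ is rare, then with probability $x_n/(z\sqrt{\log n})$ it outputs a label identifying $Y$. In all other cases it outputs an independent background label. Here $x_n\to x$.

The probability of a reveal is $\theta=x_nr_n/(zn)$. The entropy is

$$H=(1-\theta)h+\theta\log(k/\theta)-(1-\theta)\log(1-\theta),$$

so $h\le H=h+o(1)$ for large $n$. Revealed labels contribute $\theta\log(k/w)$ to $I$. Background labels contribute between $0$ and $\theta$, since the law of $Y$ given such a label is at most $\pi/(1-\theta)$. As $\log(k/w)\sim z\log n$, we can choose $x_n\to x$ so that $I/H=xn^{-\tau}$.

Generate the active groups from the channel of level $a$, independently given $Y$. Condition on the responses. With probability tending to one, the number of rare observations is $N_0=(1+o(1))nw$, and we assume this. For a given group, the number $N$ of reveals is binomial, with success probability $o(1)$ and mean $(a/z+o(1))r_n$. By Stirling's formula,

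$$P(N\le yr_n)\ge\exp\{-(\Psi(y,a/z)+o(1))r_n\},\qquad0<y<a/z. \tag{A.9}$$

For $y>a/z$ this probability tends to one.

Let $\hat\mu$ be the empirical law of $X$ in the common class. The event

$$\mathcal E=\{(n-N_0)\mathrm{KL}(\hat\mu\|\mu)\le\log n\}$$

is conditionally independent of $N$ and has probability tending to one. On $\mathcal E$, concavity of entropy gives $\hat H\ge h-o(1)$.

Let $Z$ be $X$ with all background labels merged. Apply the chain rule, and then apply (A.3) with reference law $\mu$ to the unrevealed observations. On $\mathcal E$ this gives

$$n\hat I\le n\hat H(Z)+\log n+N_0\log\frac1{\min\mu}\le N\min\{\log(enk/N),\log(en)\}+o(n^{1-\tau}).$$

On $\mathcal E\cap\{N\le yr_n\}$ we thus have $\hat e_g\le(y\min(1,z)+o(1))n^{-\tau}$. The group is missed if $y<y_0:=c/\min(1,z)$.

If $z>a/c$, then $y_0>a/z$, so the miss probability tends to one. If $z<a/c$, let $y\uparrow y_0$ in (A.9) and note that $\Psi(y_0,a/z)=B$. The conditional miss probability is then at least $e^{-(B+o(1))r_n}$, which matches (ii). By conditional independence,

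$$P(D\subseteq\hat D)\le\exp\{-|D|e^{-(B+o(1))r_n}\}+o(1).$$

This proves the remaining claim. ∎

**Proof of Theorem 2.** (i) For the data sliced at population quantiles, the preceding proof shows that (A.7) fails with probability at most $Ce^{-\beta r_n}$.

At a population cut point $t$ of order $j/k$, exactly $|nF_n(t)-\lceil nj/k\rceil|$ observations change sides when the sample cut point is used instead. Here $F_n$ is the empirical distribution function. By Hoeffding's inequality, at most $K(ns+1)$ observations change cell, except with probability $2Ke^{-2ns^2}$.

The increments of $N\log N$ on $\{0,\dots,n\}$ lie in $[0,\log(en)]$. One change of cell therefore alters $n\hat H$ and $n\hat I$ by at most $2\log(en)$.

Take $s=\eta'n^{-\tau}/(K\log n)$. Since $ns\to\infty$, both estimates change by at most $5\eta'n^{-\tau}$ for large $n$. For small $\eta'$ the group is still retained, because the inequality $(\xi-\eta)/(1+\eta)>c/a$ is strict. Sum the failure probabilities over $D$.

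(ii) If $\tau+\nu<1/2$, put $\nu'=\nu$. If $\tau+\nu>1/2$, choose $\nu'\in[0,\nu]$ with $\nu'<1/2$ and $1/2<\tau+\nu'<1$. Take $k\asymp n^{\nu'}$ with $k_0+5\le k\le K+1$.

Let $U$ be uniform on $[0,1]$ and sliced into $k$ slices. For each odd $j\in[k/3,2k/3]$, form the window $(j/k-w,\,j/k+w]$. Let $Z$ indicate that $U$ lies in a window. The active group is $(U,Z)$. Set $Y=1$ on the left halves of the windows and $Y=2$ on the right halves. Elsewhere let $Y$ be a fair coin.

Under population slicing, $I=P(Z=1)\log2$. Choose $w$ so that $I=2an^{-\tau}\log k$. Then $w\asymp n^{-\tau}(\log k)/k$ and $h\le\log k\le H=\log k+o(1)$. The required conditions therefore hold for large $n$.

Call a window *cut* if it contains a sample cut point. We claim that if $o_P(k)$ windows are cut, then the group is missed with probability tending to one. To see this, apply (A.3) to the empirical table, with $Q$ the fair coin. By convexity, subdividing the cells with $Z=1$ according to the window can only increase the bound. The resulting bound on $n\hat I$ has three parts.

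- Cells with $Z=0$ contribute $O_P(k)$, since their responses are fair coins given all values of $U$.
- Each uncut window is a single cell. The sum of these terms over all windows, each treated as one cell, has mean at most $k$.
- Each cut window contributes at most $\log2$ times its count. All window counts are at most $4nw$ with probability tending to one, because $nw$ grows at least as a power of $n$.

Thus $n\hat I=O_P(k)+o_P(knw)=o_P(nI)$. Since $\hat H\ge\log k-o(1)$, the claim follows.

Suppose $\tau+\nu>1/2$. With probability tending to one, all sample cut points are within $n^{-1/2}\log n=o(1/k)$ of their population values. Window $j$ can then be cut only by cut point $j$. That central order statistic has density $O(\sqrt n)$, so it falls in the window with probability $O(w\sqrt n)=o(1)$. The claim applies.

Suppose $\tau+\nu<1/2$. Change the density of $U$ to $1+8w$ on $[0,1/4]$ and to $1-8w$ on $[3/4,1]$. All quantiles move by $O(w)$, and those at the window centers move by exactly $-2w$. Since $n^{-1/2}\log n=o(w)$, no window is cut, with probability tending to one.

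The density on the windows is unchanged, so the claim also holds under the new law. The miss event therefore has new probability at least $1/2$ for large $n$. The divergence of the new sample law from the original one is at most $32nw^2$. By data processing, the original miss probability is at least $\exp\{-2(32nw^2+\log2)\}$. ∎

**Proof of Theorem 3.** (i) Fix $g\notin D$ and put $\gamma=Hn^{-\tau}$, so that $I\le b\gamma$. Choose $c'\in(b,c)$ and a small $\eta>0$ with $(c'+\eta)/(1-2\eta)<c$. Suppose that

$$E_n\iota<c'\gamma,\qquad\mathrm{KL}(\hat p\|p)\le\eta\gamma,\qquad E_n\log(1/p_X)\ge(1-\eta)H.$$

Then (A.1) gives $\hat I\le(c'+\eta)\gamma$ and $\hat H\ge(1-2\eta)H$, so $g\notin\hat D$.

By Lemma A.1(a), with $\Lambda$ from (A.8), the first condition fails with probability at most $\exp\{-(\Psi(c',b)/z-o(1))r_n\}$. By (A.2), the second fails with probability at most $e^{-\beta n^{1-\tau}}$, since $JR\log n=o(n^{1-\tau})$. The third is covered by (A.6). Letting $c'\uparrow c$ proves (4).

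For the ranking statement, choose $c<a$ so close to $a$ that $\limsup r_n^{-1}\log G<\Psi(c,b)/z$. Sum (4) over the inactive groups. Then apply Theorem 1(ii), which is available because $z<1$.

*A reduction for (ii) and (iii).* In each part we specify a law for $Y$, a *strong* channel with ratio at least $an^{-\tau}$, and a *weak* channel with ratio at most $bn^{-\tau}$. We also specify a few *proxy* groups that jointly determine their input.

Let $Y'=Y$, except that with probability $n^{-2}$ it is an independent copy of $Y$. Generate the proxies from $Y'$. Among the remaining $G'$ groups, generate group $g$ from $Y$ by the strong channel, and all others from $Y'$ by weak channels. All channels use independent randomness.

Given the proxies, the weak groups are independent of $(Y,X_g)$. They are therefore inactive, and they satisfy (C5) by data processing. The conditional law of $Y$ given $(Y',X_g)$ varies with $X_g$. It also differs for distinct values of $Y'$ when $X_g$ is a background label. Hence $D$ consists of $g$ and the proxies.

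Replacing $Y'$ by $Y$ changes the sample law by at most $1/n$ in total variation. Call the resulting sample law $P_g$, and let $P_0$ be the corresponding law in which all $G'$ groups are weak. If a procedure returns a set $\tilde D$ of at most $d$ groups, then some $g$ satisfies

$$P_0(g\in\tilde D)\le d/G'. \tag{A.10}$$

In both parts $G'\ge G/2$ for large $n$. It suffices to show that $P_g(g\in\tilde D)\to0$ for this $g$.

(ii) Use the response from the proof of Theorem 1(iii), with the revealing channels of levels $a$ and $b$. The single proxy reveals every rare input and otherwise shows a background label. Its entropy is at least $h$, and its ratio has order $n^{-\tau}\sqrt{\log n}$.

Let $s_a,s_b\to0$ be the reveal probabilities of the two channels given a rare class. Under $P_g$, the log-likelihood ratio $\log(dP_g/dP_0)$ is a sum of $n$ independent terms. Each term equals $\log(s_a/s_b)$ with probability $ws_a$, equals $\log\{(1-s_a)/(1-s_b)\}$ with probability $w(1-s_a)$, and is zero otherwise.

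The sum has mean $(\Psi(a,b)/z+o(1))r_n$ and variance $O(r_n)$. By Chebyshev's inequality and (A.10), for every $\eta>0$,

$$P_g(g\in\tilde D)\le o(1)+\frac d{G'}\exp\{(\Psi(a,b)/z+\eta)r_n\}.$$

The right side tends to zero when $\eta$ is small.

(iii) Let $R'$ be the largest power of two not exceeding $R$, and let $Y$ be uniform on $R'$ classes. Each of the $\log_2R'$ proxies consists of one binary digit of its input and an independent background label. It has $2k_0\le J$ cells, entropy $h+\log2$, and a ratio bounded away from zero.

Put $J'=J-k_0$ and $M=J'R'\asymp n^{\varepsilon+\kappa}$, which tends to infinity. Fix an integer $L\ge1$ with

$$(L+2)(\tau+\varepsilon+\kappa-1)>\varepsilon+\kappa. \tag{A.11}$$

*Two laws with matching moments.* For a large constant $A$, consider the $L+3$ nodes $0,1,2,A,2A,\dots,LA$. Give node $t$ the weight

$$\omega_t=\frac{(-1)^LL!\,A^L}{\prod_{t'\ne t}(t-t')}.$$

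These are multiples of divided-difference weights, so $\sum_t\omega_tt^j=0$ for $0\le j\le L+1$. As $A\to\infty$, we have $\omega_0,\omega_2\to1/2$ and $\omega_1\to-1$, while all other weights are $O(A^{-2})$.

Normalize the positive and negative parts of $\omega$ to probability laws $F_+$ and $F_-$. Their moments agree up to order $L+1$. For large $A$,

$$F_+(\{0\})F_+(\{2\})>0.24,\qquad1-F_-(\{1\})\le C_LA^{-2}.$$

*The channels.* Put $V=LA$ and $s=100Vahn^{-\tau}$. An array $(v_{xy})\in[0,V]^{J'\times R'}$ defines the following channel. With probability $s$, propose a uniform label $x\in\{1,\dots,J'\}$, and output it with probability $v_{xY}/V$. In all other cases output a background label. For large $n$, every array gives $h\le H\le2h$.

First draw the entries independently from $F_+$. Split each row into $R'/2$ pairs of entries, and let $f_x$ be the fraction of pairs in row $x$ equal to $(0,2)$. With probability tending to one, the average of the $f_x$ is at least $1/5$.

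Row $x$ has $p_x\ge sf_x/(J'V)$ and at least $f_xR'/2$ cells of probability zero. Each such cell contributes $p_x/R'$ to (A.4). Hence

$$I\ge\frac s{2VJ'}\sum_xf_x^2\ge\frac s{50V}=2ahn^{-\tau},$$

and the channel is strong.

Next draw the entries independently from $F_-$. With probability tending to one, at most a fraction $2C_LA^{-2}$ of them differ from one. Apply (A.3) with $X$ and $Y$ exchanged, taking as reference the output law of the array $v\equiv1$. Disclosing the proposal can only increase the divergence. Moreover, every Bernoulli law has divergence at most $\log V$ from Bernoulli$(1/V)$. Therefore

$$I\le2C_LsA^{-2}\log V=200C_LLah\,\frac{\log(LA)}A\,n^{-\tau}.$$

Fix $A$ so large that this is at most $bhn^{-\tau}$. The channel is then weak.

*Indistinguishability.* The responses and the proposals have the same law under both priors. Given them, the probability of any acceptance pattern in a cell with $j$ proposals is the prior mean of a polynomial of degree $j$ in $v_{xy}$. The two priors therefore give the same conditional law of the data unless some cell has at least $L+2$ proposals. By (A.11), this has probability at most

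$$M(ns/M)^{L+2}=o(1).$$

Condition the first prior on giving a strong channel and the second on giving a weak one. The two laws of the responses and the group's data remain within $o(1)$ in total variation.

Now give each of the $G'$ groups its own independent array from the appropriate conditioned prior, and let $P_g$ and $P_0$ denote the resulting mixtures. All groups other than $g$ are generated from the responses in the same way under both. Hence

$$P_g(g\in\tilde D)\le d/G'+o(1)\to0.$$

Some fixed choice of the arrays satisfies the same bound, and it defines the required model. ∎

## References

[1] J. Fan and J. Lv, "Sure independence screening for ultrahigh dimensional feature space," *Journal of the Royal Statistical Society B*, vol. 70, pp. 849–911, 2008.

[2] D. Huang, R. Li, and H. Wang, "Feature screening for ultrahigh dimensional categorical data with applications," *Journal of Business & Economic Statistics*, vol. 32, pp. 237–244, 2014.

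[3] H. Cui, R. Li, and W. Zhong, "Model-free feature screening for ultrahigh dimensional discriminant analysis," *Journal of the American Statistical Association*, vol. 110, pp. 630–641, 2015.

[4] L. Ni and F. Fang, "Entropy-based model-free feature screening for ultrahigh-dimensional multiclass classification," *Journal of Nonparametric Statistics*, vol. 28, pp. 515–530, 2016.

[5] H. He and G. Deng, "Grouped feature screening for ultra-high dimensional data for the classification model," *Journal of Statistical Computation and Simulation*, vol. 92, pp. 974–997, 2021.

[6] Z. Wang, G. Deng, and J. Yu, "Group feature screening based on information gain ratio for ultrahigh-dimensional data," *Journal of Mathematics*, Article ID 1600986, 2022.

[7] Q. Zhang, "Categorical distance correlation under general encodings and its application to high-dimensional feature screening," arXiv:2601.13454, 2026.

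[8] A. Antos and I. Kontoyiannis, "Convergence properties of functional estimates for discrete distributions," *Random Structures & Algorithms*, vol. 19, pp. 163–193, 2001.

[9] L. Paninski, "Estimation of entropy and mutual information," *Neural Computation*, vol. 15, pp. 1191–1253, 2003.

[10] A. Bhattacharyya, S. Gayen, E. Price, and N. V. Vinodchandran, "Near-optimal learning of tree-structured distributions by Chow–Liu," *STOC*, 2021.

[11] J. Seyfried, S. Sen, and M. Tomamichel, "Testing (conditional) mutual information," *COLT*, 2025, arXiv:2506.03894.

[12] P. Svetlichnyy, "Quantum and classical independence testing in Hellinger distance and mutual information," arXiv:2612.33670, 2026.

[13] I. Diakonikolas, T. Gouleakis, D. M. Kane, J. Peebles, and E. Price, "Optimal testing of discrete distributions with high probability," *STOC*, 2021, arXiv:2009.06540.

[14] G. Valiant and P. Valiant, "Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs," *STOC*, 2011.

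[15] Y. Wu and P. Yang, "Minimax rates of entropy estimation on large alphabets via best polynomial approximation," *IEEE Transactions on Information Theory*, vol. 62, pp. 3702–3720, 2016.

[16] J. Jiao, K. Venkat, Y. Han, and T. Weissman, "Minimax estimation of functionals of discrete distributions," *IEEE Transactions on Information Theory*, vol. 61, pp. 2835–2885, 2015.

[17] C. L. Canonne, A. Jain, G. Kamath, and J. Li, "The price of tolerance in distribution testing," *COLT*, 2022.

[18] X. Nguyen, M. J. Wainwright, and M. I. Jordan, "Estimating divergence functionals and the likelihood ratio by convex risk minimization," *IEEE Transactions on Information Theory*, vol. 56, pp. 5847–5861, 2010.

[19] D. McAllester and K. Stratos, "Formal limitations on the measurement of mutual information," *AISTATS*, 2020.

[20] I. Sason and S. Verdú, "$f$-divergence inequalities," *IEEE Transactions on Information Theory*, vol. 62, pp. 5973–6006, 2016.

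[21] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.

[22] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, pp. 13–30, 1963.

[23] K. Joag-Dev and F. Proschan, "Negative association of random variables, with applications," *Annals of Statistics*, vol. 11, pp. 286–295, 1983.
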